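\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{LE}{Lemma}[section]
\newtheorem{OB}[LE]{Observation}
\newtheorem{THM}[LE]{Theorem}
\newtheorem{CO}[LE]{Corollary}
\newenvironment{PROOF}{\noindent{\sc Proof:}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{De-risking solutions with the nominal solver:\\ a sharp threshold for symmetric uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a possibly nonconvex problem can be de-risked by re-solving it with modified costs. Risk is the worst case of a weighted sum of $n$ nonnegative features over a permutation-invariant set $Z$ of weights. The answer is governed by one number $\gamma(Z)$, which measures how far $Z$ is from an intersection of convex budget constraints. For polynomially bounded feature ranges and $\epsilon\ge 1/n$, a fixed list of $n^{O(1/\sqrt\epsilon)}$ penalized solves loses a factor $(1+\epsilon)\gamma(Z)$ on the risk term and nothing on the cost term. For every family of sets $Z$ that is consistent under replication of features, any factor below $\sup\gamma(Z)$ requires exponentially many solves, and is NP-hard for some problem whose nominal version is polynomially solvable. Among such families, unless P${}={}$NP, the Bertsimas--Sim theorem therefore extends as an approximation scheme precisely to intersections of budgets. The exponent $1/\sqrt\epsilon$ is optimal in the worst case, and the largest value of $\gamma(Z)$ is $(1+o(1))\ln n/\ln\ln n$.
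\end{abstract}

\section{Introduction}\label{sec:intro}
We start from a problem
\begin{align}
\min\ c(x),\quad \text{s.t. } x\in P, \label{eq:nominal}
\end{align}
where $P$ may be nonconvex or discrete. Bienstock and Sisson \cite{BS26} point out that optimal solutions often concentrate their load on a few links, locations or time periods. They quantify this exposure by an \emph{impact} function $\Phi$, and use the weighted problem
\begin{align}
\min\ c(x)+\Theta\,\Phi(x),\quad \text{s.t. } x\in P, \label{eq:weighted}
\end{align}
with $\Theta>0$, either to find a slightly costlier solution of much lower impact or to certify that there is none. One of their aims is a procedure that is not much harder than \eqref{eq:nominal}. We ask for which impact functions this aim can be met.

We are given \emph{features} $\phi_1,\dots,\phi_n:P\to\R_+$ and a \emph{symmetric uncertainty set} $Z\subseteq\R^n_+$. This means that $Z\ne\{0\}$ is nonempty, compact, convex, down-closed and invariant under permutations of coordinates. We set
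\[
\|y\|_Z\ \doteq\ \max_{z\in Z}\ z^Ty\quad(y\in\R^n_+),\qquad\quad \Phi(x)\ \doteq\ \|\phi(x)\|_Z ,
\]
and omit the subscript when it is clear. Every monotone symmetric norm arises in this way. Examples are the sum $T_K(y)$ of the $K$ largest entries, and the ordered weighted sums $\sum_k\lambda_ky_{(k)}$ used in \cite{BS26}. Here $\lambda_1\ge\dots\ge\lambda_n\ge0$, and $y_{(k)}$ is the $k$th largest entry of $y$.

For $\alpha\ge1$, we call $\hat x\in P$ an \emph{$\alpha$-solution} if
\begin{align}
c(\hat x)+\Theta\,\Phi(\hat x)\ \le\ c(x)+\alpha\,\Theta\,\Phi(x)\qquad\text{for all }x\in P. \label{eq:alpha}
\end{align}
No loss is allowed on the cost term, because de-risking concerns very small changes in cost.

\subsection{Motivation}\label{sec:motivation}
Call an instance \emph{binary} if $P\subseteq\{0,1\}^n$, $c$ is linear with nonnegative coefficients, and $\phi_i(x)=a_ix_i$. Bertsimas and Sim \cite{BS03} proved that for binary instances and
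\[
Z=\Big\{z\in[0,1]^n:\ \sum_iz_i\le\Gamma\Big\},
\]
problem \eqref{eq:weighted} reduces to $n+1$ instances of \eqref{eq:nominal} with other linear costs. Under this risk model, every tractable binary problem remains tractable.

The property is easily lost. Suppose one analyst fears that a third of the features will be hit in full, while another fears that all of them will be hit at half strength. Each of these models reduces to nominal solves. Protecting against whichever is worse gives
\begin{align}
\|y\|\ =\ \max\Big\{T_{n/3}(y),\ \tfrac12\sum_iy_i\Big\}. \label{eq:example}
\end{align}
We will see that under \eqref{eq:example}, finding an $\alpha$-solution with $\alpha<5/4$ can be NP-hard even when the nominal problem is easy.

\subsubsection{Discussion of the cutting-plane approach}
The algorithm in \cite{BS26} approximates $\Phi$ from below by cuts. This suits a general-purpose solver, but a specialized solver usually cannot accept side constraints. For shortest paths, minimizing the larger of two linear functions is already NP-hard \cite{KY}. Also, the convergence proof in \cite{BS26} uses compactness and gives no polynomial bound. We will leave $P$ unchanged and approximate $\Phi$ from above.

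\subsubsection{Our approach}
A \emph{penalized solve} minimizes $c(x)+\sum_ih(\phi_i(x))$ over $P$, for a convex, nondecreasing, piecewise-linear $h$. We assume that these minima are attained.

An instance is \emph{separable} if $P\subseteq A^N$ for a finite set $A$, $c(x)=\sum_\ell c_\ell(x_\ell)$, and each feature depends on a single coordinate $x_\ell$. Its \emph{nominal problem} is to minimize $w(x)=\sum_\ell w_\ell(x_\ell)$ over $P$, for arbitrary given functions $w_\ell:A\to\R$. For separable instances, a penalized solve is a nominal solve. For binary instances, it is linear optimization over $P$.

A \emph{budget} is an inequality $\sum_ig(z_i)\le\Gamma$, where $g:\R_+\to\R\cup\{+\infty\}$ is convex, nondecreasing and lower semicontinuous. The \emph{budget hull} $\hat Z$ consists of the $z\in\R^n_+$ that satisfy every budget valid for $Z$. It is again a symmetric uncertainty set. Define
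\[
\gamma(Z)\ \doteq\ \min\{\gamma:\ \hat Z\subseteq\gamma Z\}\ =\ \max_{y\ne0}\ \|y\|_{\hat Z}/\|y\|_Z .
\]
Thus $\gamma(Z)=1$ exactly when $Z$ is an intersection of budgets, possibly infinitely many.

To speak of hardness we need a risk model in growing dimension. Let $n$ range over the multiples of a fixed integer. A family $(Z_n)$ is \emph{consistent} if
\[
\|y^{[m]}\|_{Z_{mn}}=m\,\|y\|_{Z_n},\qquad\text{where $y^{[m]}$ repeats each entry of $y$ exactly $m$ times.}
\]
We write $\gamma^*\doteq\sup_n\gamma(Z_n)$. Example \eqref{eq:example} is consistent. So is $n$ times any law-invariant coherent risk measure of the empirical distribution of $y$. Any single $Z$ generates a consistent family, by repeating the coordinates of its points and taking symmetric hulls.

We prove the following.
\begin{itemize}
\item[(a)] Let $Z$ be any symmetric uncertainty set and let $P$ be arbitrary, with $\max_i\phi_i(x)\in\{0\}\cup[1,R]$ on $P$. Then $(1+\log_2R)(2n/\epsilon)^{O(1/\sqrt\epsilon)}$ penalized solves yield a $(1+\epsilon)\gamma(Z)$-solution (Theorem \ref{thm:upper}). Up to a scale factor, the penalties do not depend on $Z$.
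\item[(b)] For every consistent family and every $\alpha<\gamma^*$, finding an $\alpha$-solution to a separable instance takes $2^{\Omega(n)}$ nominal solves in the worst case. It is also NP-hard for a class of instances whose nominal problem is polynomially solvable (Theorem \ref{thm:threshold}).
\item[(c)] Assume P${}\ne{}$NP. A consistent family with efficiently computable norms admits an approximation scheme for all tractable binary problems if and only if its sets are intersections of budgets (Corollary \ref{co:dichotomy}).
\item[(d)] The exponent in (a) is optimal already for an ordered weighted sum, when $\epsilon$ is small and at least $n^{-1/2}$ (Theorem \ref{thm:exponent}).
\item[(e)] The maximum of $\gamma(Z)$ over $Z\subseteq\R^n_+$ is $(1+o(1))\ln n/\ln\ln n$. This is also the best factor that polynomially many nominal solves can guarantee for all symmetric $Z$ (Theorem \ref{thm:worst}).
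\end{itemize}
The lower bounds are worst-case over $P$, and particular problems may admit better factors. We make no claim about nonsymmetric $Z$, or about practical running times.

Section \ref{sec:review} covers related work. Section \ref{sec:algo} presents and analyzes the algorithm, and Section \ref{sec:lower} contains the lower bounds.

\subsection{Review of prior work}\label{sec:review}
The reduction in \cite{BS03} has been extended one risk model at a time. Nikolova \cite{Nik} gives black-box approximation schemes for mean--risk objectives, which correspond to axis-parallel ellipsoids. Poss \cite{Poss} treats a fixed number of knapsack constraints, which need not be symmetric. On the negative side, Buchheim \cite{Buch} shows that exact robust optimization over general uncertainty sets can require exponentially many nominal solves. We know of no earlier result that identifies the best factor for each member of a general class of uncertainty sets.

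Ordered weighted sums are handled by guessing thresholds and solving a separable surrogate. This technique is due to Aouad and Segev \cite{AS}, Byrka, Sornat and Spoerhase \cite{BSS}, and Chakrabarty and Swamy \cite{CS}, and it uses $(n/\epsilon)^{O(1/\epsilon)}$ guesses. Our algorithm belongs to this line. Gupta, Moondra and Singh \cite{GMS} study the related question of how many solutions are needed to serve all ordered weighted sums at once.

For arbitrary monotone symmetric norms, Chen, Li, Rabani and Zhang \cite[Theorem 4.5]{CLRZ} give a black-box reduction with factor $4\lceil\log n\rceil+\epsilon$. Item (e) improves this to the optimal value, including the leading constant. Logarithmic approximations of symmetric norms by Orlicz norms appear in \cite{KMS}.

Several of our tools come from elsewhere. Passing between separable constraints and separable penalties by conjugation is standard in robust optimization \cite{BHV}. The splittings of Section \ref{sec:prelim} concern concavity of a risk measure under mixtures of distributions, a property studied in \cite{AcS}. Turning a finite symmetric example into an oracle lower bound follows the pattern of Vondr\'ak's symmetry gap for submodular maximization \cite{Von}. The use of list decoding to pass from oracle bounds to NP-hardness is due to Dobzinski and Vondr\'ak \cite{DV}. The proof of Theorem \ref{thm:exponent} is a hiding-set argument in the sense of \cite{KW}.

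\section{Algorithm}\label{sec:algo}
Algorithm \ref{alg:sweep} makes all of its solves in parallel. It uses a finite family $\cU(M,\eta)$ of concave piecewise-linear functions on $[2^{-M},1]$, which is constructed in Lemma \ref{le:net}.

\begin{algorithm}
\caption{PENALTY-SWEEP}\label{alg:sweep}
\begin{algorithmic}[1]
\State {\bf Inputs:} $\Theta>0$; $0<\epsilon\le1$; $R\ge 1$ such that $\max_i\phi_i(x)\in\{0\}\cup[1,R]$ for all $x\in P$.
\State Set $\eta=\epsilon/2$ and $M=\lceil\log_2(4n/\eta)\rceil$. Initialize $\cH$ with the function $t\mapsto t$.
\For{each power of two $Y\in[1,R]$ and each $\bar u\in\cU(M,\eta)$}
\State Add to $\cH$ the function $\displaystyle\bar h(t)=\min_{2^{-M}\le s\le1}\big\{4Ys+(t-4Y\bar u(s))^+\big\}$.
\EndFor
\State For each $\bar h\in\cH$, minimize $c(x)+\Theta\|e_1\|\sum_i\bar h(\phi_i(x))$ over $P$.
\State {\bf Return} the computed point with the smallest value of $c+\Theta\,\Phi$.
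\end{algorithmic}
\end{algorithm}

The expression minimized in line 4 is jointly convex in $(s,t)$. Hence each $\bar h$ is convex, nondecreasing and piecewise linear.

\subsection{Preliminary discussion of Algorithm \ref{alg:sweep}}\label{sec:prelim}
We use the following standard facts on weak majorization \cite{MOA}. For $y,y'\in\R^n_+$, write $y'\prec y$ if $T_K(y')\le T_K(y)$ for all $K$. This holds if and only if $\sum_ih(y'_i)\le\sum_ih(y_i)$ for every convex nondecreasing $h$. It implies $\|y'\|_Z\le\|y\|_Z$ for every symmetric $Z$.

A function $h:\R_+\to\R$ is a \emph{separable bound} for $Z$ if $\|y'\|_Z\le\sum_ih(y'_i)$ for all $y'\in\R^n_+$. Let $\#_v(y)$ be the number of entries of $y$ equal to $v$. A \emph{splitting} of $y$ consists of vectors $y^1,\dots,y^J\in\R^n_+$ and weights $\pi_j>0$, with $\sum_j\pi_j=1$, such that
\[
\sum_j\pi_j\,\#_v(y^j)=\#_v(y)\qquad\text{for every }v.
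\]
The algorithm relies on separable bounds, and the lower bounds rely on splittings. The next lemma shows that the two meet at the budget hull.

\begin{LE}\label{le:dual}
For every $y\in\R^n_+$,
\[
\|y\|_{\hat Z}\ =\ \min_{h\text{ a separable bound}}\ \sum_ih(y_i)\ =\ \max_{\text{splittings of }y}\ \sum_j\pi_j\|y^j\|_Z .
\]
The minimum is attained by a convex, nondecreasing, $\|e_1\|$-Lipschitz function. The maximum is attained with rational weights.
\end{LE}
\begin{PROOF}
Scale so that $\|e_1\|=1$, and let $V$ be the set of entries of $y$. The maximization is a linear program with one variable for each $y'\in V^n$. Its constraints have integer data, so it has a rational optimal solution. Call its value $m$.

\emph{First, $m\le\|y\|_{\hat Z}$.} Take an optimal splitting, and $z^j\in Z$ with $(z^j)^Ty^j=\|y^j\|$. Draw $j$ according to $\pi$ and $i$ uniformly, and put $(X,W)=(y^j_i,z^j_i)$. Then $\Pr[X=v]=\#_v(y)/n$. Define $\hat z_i=\E[W\mid X=y_i]$. For any budget $(g,\Gamma)$ valid for $Z$, Jensen's inequality gives
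\[
\sum_ig(\hat z_i)\ \le\ n\,\E g(W)\ =\ \sum_j\pi_j\sum_ig(z^j_i)\ \le\ \Gamma .
\]
So $\hat z\in\hat Z$. Moreover $\hat z^Ty=n\,\E[WX]=m$.

\emph{Second, $\|y\|_{\hat Z}\le\sum_ih(y_i)$ for every separable bound $h$.} Put $g(s)=\sup_{t\ge0}(st-h(t))$. For $z\in Z$,
\[
\sum_ig(z_i)=\sup_{y'\ge0}\Big(z^Ty'-\sum_ih(y'_i)\Big)\le0 .
\]
This is a valid budget. Hence every $\hat z\in\hat Z$ satisfies $\hat z^Ty\le\sum_ig(\hat z_i)+\sum_ih(y_i)\le\sum_ih(y_i)$.

\emph{Third, some $h$ of the stated kind has $\sum_ih(y_i)\le m$.} Linear programming duality gives $h_0:V\to\R$ with $\sum_ih_0(y_i)=m$ and $\sum_ih_0(y'_i)\ge\|y'\|$ for all $y'\in V^n$. Define
\[
h(t)=\min\big\{\E h_0(X)+(t-\E X)^+:\ X\text{ a random element of }V\big\}.
\]
This function is convex, nondecreasing and $1$-Lipschitz, and $h\le h_0$ on $V$. Given $y'\in\R^n_+$, let $X_i$ attain $h(y'_i)$, and let $\mathbf X=(X_1,\dots,X_n)$. Then
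\[
\|y'\|\ \le\ \|\E\mathbf X\|+\sum_i(y'_i-\E X_i)^+\ \le\ \E\|\mathbf X\|+\sum_i(y'_i-\E X_i)^+\ \le\ \sum_ih(y'_i).
\]
So $h$ is a separable bound.
\end{PROOF}

\subsection{Analysis of Algorithm \ref{alg:sweep}}\label{sec:analysis}
We need a theorem of Bronshtein \cite{Bro}. For $0<\delta\le1$, the concave $1$-Lipschitz functions from $[1,2]$ to $[1,2]$ have a $\delta$-net, in the supremum norm, of size $\exp(O(\delta^{-1/2}))$. By halving $\delta$, we may take the members of the net to be piecewise linear with rational data.

\begin{LE}\label{le:net}
For $0<\eta\le1/2$ and every integer $M\ge1$, there is a family $\cU(M,\eta)$ of $\exp(O(M/\sqrt\eta))$ concave piecewise-linear functions with the following property. For each concave nondecreasing $u:[0,1]\to[0,1]$ with $u(1)=1$, some $\bar u\in\cU(M,\eta)$ satisfies
\[
\bar u\ \le\ u\ \le\ (1+\eta)\,\bar u\qquad\text{on }[2^{-M},1].
\]
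\end{LE}
\begin{PROOF}
Let $\delta=\eta/5$. For $0\le j\le M$, let $a_j$ be the largest integer power of $1+\delta$ that is at most $u(2^{-j})$. Then $a_0=1$. Since $u(2^{-j})/u(2^{1-j})\in[1/2,1]$, there are $O(1/\delta)$ possibilities for $a_j$ once $a_{j-1}$ is known.

For $j\ge1$, the function $r\mapsto u(2^{-j}r)/u(2^{-j})$ maps $[1,2]$ to $[1,2]$. It is concave, and it is $1$-Lipschitz because $u(0)\ge0$. Let $b_j$ be a member of the net within $\delta$ of it. Define $v(s)=a_jb_j(2^js)$ on $[2^{-j},2^{1-j}]$, using the larger value at shared endpoints. Then
\[
\frac{1-\delta}{1+\delta}\,u\ \le\ v\ \le\ (1+\delta)\,u .
\]
As $u$ is concave, the least concave majorant $\tilde v$ of $v$ obeys the same bounds. Put $\bar u=\tilde v/(1+\delta)$, and note that $(1+\delta)^2/(1-\delta)\le1+5\delta$. Finally, $\bar u$ is determined by the pairs $(a_j,b_j)$, for which there are $\exp(O(M/\sqrt\delta))$ choices in total.
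\end{PROOF}

\begin{THM}\label{thm:upper}
Let $Z$ be a symmetric uncertainty set, and suppose that $\max_i\phi_i(x)\in\{0\}\cup[1,R]$ on $P$. Algorithm \ref{alg:sweep} makes $(1+\log_2R)(2n/\epsilon)^{O(1/\sqrt\epsilon)}$ penalized solves and returns a $(1+\epsilon)\gamma(Z)$-solution.
\end{THM}
\begin{PROOF}
The count follows from Lemma \ref{le:net}. By rescaling $Z$ and $c$, assume $\Theta=\|e_1\|=1$. Then $\max_iy_i\le\|y\|\le\sum_iy_i$.

Fix $x\in P$ and let $y=\phi(x)$. It suffices to show that one of the solves returns a point $x'$ with
\[
c(x')+\Phi(x')\ \le\ c(x)+(1+\epsilon)\|y\|_{\hat Z}.
\]
If $y=0$, the penalty $t\mapsto t$ does this. Otherwise, let $Y$ be the power of two with $Y\le\max_iy_i<2Y$. Lemma \ref{le:dual}, applied to $(1+\eta)y$, gives a convex, nondecreasing, $1$-Lipschitz separable bound $h$ with
\[
\sum_ih((1+\eta)y_i)=(1+\eta)\|y\|_{\hat Z}.
\]
Put $f=h-h(0)$, so that $0\le f(t)\le t$. For $s\in[0,1]$ define
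\[
u(s)=\max\{r\in[0,1]:\ f(4Yr)\le4Ys\}.
\]
This function is concave and nondecreasing, and $u(1)=1$. Take $\bar u$ from Lemma \ref{le:net}, and let $\bar h$ be the corresponding penalty. We claim that
\begin{align}
f(t)\le\bar h(t)\quad\text{for all }t\ge0,\qquad\quad \bar h(y_i)\le f((1+\eta)y_i)+4Y2^{-M}\quad\text{for all }i. \label{eq:sandwich}
\end{align}
For the first inequality, $\bar u(s)\le u(s)$ gives $f(4Y\bar u(s))\le4Ys$. Since $f$ is nondecreasing and $1$-Lipschitz, $f(t)\le4Ys+(t-4Y\bar u(s))^+$ for every $s\in[2^{-M},1]$.

For the second, note that $(1+\eta)y_i\le4Y$, and choose $s=\max\{2^{-M},f((1+\eta)y_i)/(4Y)\}\le1$. Then $4Yu(s)\ge(1+\eta)y_i$, so $4Y\bar u(s)\ge y_i$. Hence $\bar h(y_i)\le4Ys$, which proves the claim.

Let $x'$ be returned by the solve with penalty $\bar h$. By \eqref{eq:sandwich}, the optimality of $x'$, and $4nY2^{-M}\le\eta Y$,
\begin{align*}
c(x')+\Phi(x')\ &\le\ c(x')+nh(0)+\sum_i\bar h(\phi_i(x'))\ \le\ c(x)+nh(0)+\sum_i\bar h(y_i)\\
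&\le\ c(x)+(1+\eta)\|y\|_{\hat Z}+\eta Y .
\end{align*}
Since $Y\le\|y\|\le\|y\|_{\hat Z}$ and $2\eta=\epsilon$, we are done.
\end{PROOF}

\noindent{\bf Remark.} For fixed $\epsilon$, Bronshtein's net is a fixed finite table, so $\cH$ can be generated in polynomial time. If $c\ge0$ and each solve is only $\beta$-approximate, the same proof applies with the right-hand side of \eqref{eq:alpha} multiplied by $\beta$, because $h(0)\ge0$.

\subsubsection{Choosing $\Theta$}
An $\alpha$-solution provides a de-risking alternative of the kind introduced in \cite{BS26}, whose argument we follow. Let $x^*$ solve \eqref{eq:nominal}, with $c(x^*)>0$ and $\Phi(x^*)>0$. Let $\xi>0$ and $0<\alpha\lambda^{\rm lo}<\lambda^{\rm hi}\le1$, and set
\[
\Theta=\frac{\xi\,c(x^*)}{(\lambda^{\rm hi}-\alpha\lambda^{\rm lo})\,\Phi(x^*)} .
\]

\begin{LE}
Let $\hat x$ be an $\alpha$-solution, and let $G=c(x^*)+\Theta\lambda^{\rm hi}\Phi(x^*)$.
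\begin{itemize}
\item[(i)] If $c(\hat x)+\Theta\Phi(\hat x)\le G$, then $\Phi(\hat x)\le\lambda^{\rm hi}\Phi(x^*)$ and $c(\hat x)\le\big(1+\frac{\xi\lambda^{\rm hi}}{\lambda^{\rm hi}-\alpha\lambda^{\rm lo}}\big)c(x^*)$.
\item[(ii)] Otherwise, no $x\in P$ has both $\Phi(x)\le\lambda^{\rm lo}\Phi(x^*)$ and $c(x)\le(1+\xi)c(x^*)$.
\end{itemize}
\end{LE}
\begin{PROOF}
Part (i) follows from $c(\hat x)\ge c(x^*)$ and $\Phi(\hat x)\ge0$. A point as in (ii) would satisfy $c(x)+\alpha\Theta\Phi(x)\le G$, contradicting \eqref{eq:alpha}.
\end{PROOF}

\subsection{Introductory examples}\label{sec:examples}
\subsubsection{Ordered weights, with and without exogenous shocks}
The set in \cite{BS03} and the nonnegative parts of $\ell_p$ balls are intersections of budgets. So is the set $\{z\ge0:z\prec\lambda\}$, which defines an ordered weighted sum. The power grid experiments in \cite{BS26} also apply ordered weights to features $(1+z_i)\phi_i$, where $z$ lies in a budget set or a ball. This does not create a gap either.

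\begin{LE}
Let $U$ be a symmetric uncertainty set with $\gamma(U)=1$, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$. Write $\circ$ for the entrywise product. The norm $\|y\|=\max_{z\in U}\sum_k\lambda_k((\mathbf 1+z)\circ y)_{(k)}$ has $\gamma=1$.
\end{LE}
\begin{PROOF}
Let $y^\downarrow$ be $y$ sorted in decreasing order. Every permutation $y'$ of $y$ satisfies $\lambda\circ y'\prec\lambda\circ y^\downarrow$. Hence $\|y\|=\lambda^Ty^\downarrow+\|\lambda\circ y^\downarrow\|_U$.

Fix $y$ and a splitting of it. Let $h_U$ be the separable bound that Lemma \ref{le:dual} provides for $U$ at $\lambda\circ y^\downarrow$, and put $h(t)=t+h_U(t)$. Then
\[
\sum_j\pi_j\|y^j\|\ \le\ \sum_j\pi_j\sum_kh(\lambda_ky^j_{(k)}).
\]
The right-hand side is the value of a fractional assignment of the entries of $y$ to the indices $k$. So it is at most $\sum_kh(\lambda_ky'_k)$ for some permutation $y'$ of $y$. This in turn is at most $\sum_kh(\lambda_ky_{(k)})=\|y\|$. Now apply Lemma \ref{le:dual}.
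\end{PROOF}

When $c=0$, the solves in Algorithm \ref{alg:sweep} do not depend on $Z$ at all. In that case an optimal $x$ has $\max_i\phi_i(x)$ within a factor $n$ of its minimum over $P$. The proof of Theorem \ref{thm:upper} uses the range $[1,R]$ only at the comparison point $x$, so after rescaling we may take $R=n$. Thus one set of $(2n/\epsilon)^{O(1/\sqrt\epsilon)}$ points contains a $(1+\epsilon)$-approximate minimizer for every ordered weighted sum. The general bound given in \cite{GMS} is polynomial in $n^{1/\epsilon}$.

\subsubsection{The worse of two budgets}
Consider \eqref{eq:example} with $n=3$. The vector $(1,1,0)$ has norm $1$. It splits, with equal weights, into $(1,0,0)$ and $(1,1,1)$, whose norms are $1$ and $3/2$. Hence $\gamma^*\ge5/4$. Theorem \ref{thm:threshold} below then yields the claim made in Section \ref{sec:motivation}.

\section{Lower bounds}\label{sec:lower}
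In this section $\Theta=1$. A \emph{black-box algorithm} knows $Z$, the cost and the features of a separable instance. It learns about $P$ only through nominal solves. These may be adaptive and randomized, and the functions $w_\ell$ may have any sign and size. The algorithm must return an $\alpha$-solution with probability at least $2/3$.

For a nonempty set $B\subseteq A^N$, we say that $w$ \emph{exposes} $x$ if $w(x)<\min_{x'\in B}w(x')$.

\begin{OB}\label{ob:hide}
Let $X$ be a random element of $A^N$. Suppose that $\Pr[X=x]\le\theta$ for all $x$, and that $\Pr[w\text{ exposes }X]\le\theta$ for all $w$. An algorithm that makes at most $Q$ solves over $P=B\cup\{X\}$ outputs $X$ with probability at most $(Q+1)\theta$.
\end{OB}
\noindent To see this, let the solver return a fixed minimizer over $B$ unless $X$ is exposed. Fix the algorithm's random choices, and consider its first $Q$ solves when run on $P=B$. It can output $X$ only if one of those solves exposes $X$, or if $X$ is the output of that run.

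\begin{OB}\label{ob:count}
Let $t\ge1$ and $y,y'\in\R^n_+$. If $\#_v(y')\le t\,\#_v(y)$ for all $v>0$, then $\|y'\|\le t\|y\|$.
\end{OB}
\noindent Indeed, for each $v>0$ keep a uniformly random set of $\min\{\#_v(y),\#_v(y')\}$ entries of $y'$ equal to $v$, and set the others to zero. The resulting vector has norm at most $\|y\|$ and expectation at least $y'/t$. The claim follows by convexity.

\subsection{From a splitting to a hard instance}\label{sec:construction}
Let $(Z_n)$ be consistent and let $1\le\alpha<\gamma^*$. By Lemma \ref{le:dual} and continuity, there are a dimension $d$, a rational $y\in\R^d_+$, and a splitting with rational weights such that $\sum_{j=1}^J\pi_j\|y^j\|>\alpha\|y\|$. Necessarily $J\ge2$. Put $p=\min_j\pi_j$.

Choose rational numbers $0\le r_j\le\|y^j\|$ with $\sum_j\pi_jr_j>\alpha\|y\|$, and let $D=\max_jr_j$. Then choose a rational $\eta\in(0,1)$ such that
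\begin{align}
(1+\eta)\Big(D-\sum_j\pi_jr_j+\alpha\|y\|\Big)\ <\ (1-\eta)D. \label{eq:eta}
\end{align}

Our instance has alphabet $A=\{1,\dots,J\}$, $N\ge1/\eta$ variables, and $n=Nd$ features. Each variable controls its own $d$ features. When $x_\ell=j$, these features take the values $y^j$, and the cost $c_\ell(x_\ell)$ is $D-r_j\ge0$.

Let $B$ be the set of words in which a single letter fills at least $(1-\eta)N$ positions. Call a word \emph{typical} if each letter $j$ occurs in it at most $(1+\eta)\pi_jN$ times.

\begin{LE}\label{le:gap}
Every $x\in B$ has $c(x)+\Phi(x)\ge(1-\eta)ND$. Every typical $x$ has $c(x)+\alpha\Phi(x)\le(1+\eta)N(D-\sum_j\pi_jr_j+\alpha\|y\|)$. In particular, if $P$ contains a typical word, then no $\alpha$-solution lies in $B$.
\end{LE}
\begin{PROOF}
Suppose letter $j$ fills at least $(1-\eta)N$ positions of $x$. Then $c(x)\ge(1-\eta)N(D-r_j)$. By Observation \ref{ob:count} and consistency,
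\[
\Phi(x)\ \ge\ (1-\eta)\|(y^j)^{[N]}\|\ =\ (1-\eta)N\|y^j\|\ \ge\ (1-\eta)Nr_j .
\]
If $x$ is typical, then $c(x)\le(1+\eta)N(D-\sum_j\pi_jr_j)$. By the definition of a splitting, $\#_v(\phi(x))\le(1+\eta)N\#_v(y)$ for all $v$. Hence $\Phi(x)\le(1+\eta)N\|y\|$. The last claim follows from \eqref{eq:eta}.
\end{PROOF}

The next lemma says that a nominal solve can expose a word only by being strongly correlated with it, however unevenly the $w_\ell$ are scaled. We write $\E_\pi$ for the expectation over a letter drawn from $\pi$.

\begin{LE}\label{le:expose}
From any $w$ one can compute functions $\psi_\ell:A\to[1-1/p,\,1]$ with $\E_\pi\psi_\ell=0$, such that every word $x$ exposed by $w$ satisfies $\sum_\ell\psi_\ell(x_\ell)>\eta N/2$.
\end{LE}
\begin{PROOF}
Let $\bar w_\ell=\E_\pi w_\ell$ and $g_\ell=\bar w_\ell-\min_jw_\ell(j)\ge0$. Let $I$ index the $\lfloor\eta N\rfloor$ largest values $g_\ell$, and let $\tau=\min_{\ell\in I}g_\ell$.

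Form a random word as follows. In each position of $I$, use a cheapest letter. In all other positions, use one common letter drawn from $\pi$. This word lies in $B$, and its expected $w$-value is $\sum_\ell\bar w_\ell-\sum_{\ell\in I}g_\ell$. So every exposed $x$ satisfies
\begin{align}
\sum_\ell\big(\bar w_\ell-w_\ell(x_\ell)\big)\ >\ \sum_{\ell\in I}g_\ell . \label{eq:exposed}
\end{align}
If $\tau=0$, then $g_\ell=0$ outside $I$ and \eqref{eq:exposed} is impossible, so we take $\psi_\ell=0$. Otherwise put
\[
\psi_\ell=\frac{\bar w_\ell-w_\ell}{\max\{\tau,g_\ell\}} .
\]
Then $\psi_\ell\le1$ and $\E_\pi\psi_\ell=0$, which together imply $\psi_\ell\ge1-1/p$. For $\ell\notin I$ we have $\bar w_\ell-w_\ell=\tau\psi_\ell$. For $\ell\in I$ we have $\bar w_\ell-w_\ell=g_\ell\psi_\ell\le\tau\psi_\ell+g_\ell-\tau$. Substituting into \eqref{eq:exposed} gives $\sum_\ell\psi_\ell(x_\ell)>|I|\ge\eta N/2$.
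\end{PROOF}

\begin{LE}\label{le:oracle}
A black-box algorithm that finds an $\alpha$-solution for every set $P=B\cup\{x\}$ needs at least $\frac23\exp(\eta^2p^2N/2)-J-1$ solves.
\end{LE}
\begin{PROOF}
Let $X$ have independent letters drawn from $\pi$, and let $\theta=\exp(-\eta^2p^2N/2)$. By Lemma \ref{le:expose} and Hoeffding's inequality, each $w$ exposes $X$ with probability at most $\theta$. Also $\Pr[X=x]\le(1-p)^N\le\theta$.

By Hoeffding's inequality again, $X$ fails to be typical with probability at most $J\theta$. When $X$ is typical, it is the only $\alpha$-solution, by Lemma \ref{le:gap}. Observation \ref{ob:hide} now gives $(Q+1+J)\theta\ge2/3$.
\end{PROOF}

To remove the black-box restriction we use the Reed--Solomon--Hadamard codes of Guruswami and Sudan \cite{GS}. For every fixed prime $q$ and $\delta>0$, there are injective polynomial-time encodings $C:\mathbb F_q^k\to\mathbb F_q^N$, with $N$ polynomial in $k$, that have the following property. Given any word in $\mathbb F_q^N$, one can list in polynomial time all messages whose codewords agree with it in at least $(1/q+\delta)N$ positions.

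\begin{LE}\label{le:np}
Each Boolean formula $F$ can be mapped in polynomial time to a description of a set $P_F$, with $B\subseteq P_F\subseteq A^N$, such that:
\begin{itemize}
\item[(i)] the nominal problem over $P_F$ is solvable in polynomial time for every rational $w$;
\item[(ii)] if $F$ is unsatisfiable, then $P_F=B$;
\item[(iii)] if $F$ is satisfiable, then $P_F$ contains a typical word.
\end{itemize}
\end{LE}
\begin{PROOF}
Fix a prime $q\ge4J/(\eta p)$, and a map $\sigma:\mathbb F_q\to A$ such that $|\sigma^{-1}(j)|/q$ is within $1/q$ of $\pi_j$ for each $j$. Use the code above with $\delta=\eta p/(16q)$.

Pad $F$ with dummy variables, so that it has $k$ variables of which at least half are dummies, and so that $k$ exceeds a sufficiently large constant. Applying $\sigma$ letter by letter, define
\[
P_F=B\ \cup\ \{\sigma(C(a)):\ a\in\{0,1\}^k\text{ satisfies }F\}.
\]
Part (ii) is immediate.

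For (iii), suppose that no symbol fills $(1/q+\delta)N$ positions of a codeword $\omega$. Then letter $j$ has frequency at most $(1+\eta/16)(\pi_j+1/q)\le(1+\eta)\pi_j$ in $\sigma(\omega)$, so $\sigma(\omega)$ is typical. The messages that violate this supposition are listed by decoding the $q$ constant words. So there are only polynomially many of them, whereas a satisfiable $F$ has at least $2^{k/2}$ satisfying assignments.

For (i), minimizing over $B$ is easy. For each letter, start from the constant word and change the at most $\lfloor\eta N\rfloor$ positions that save the most. It remains to list all messages $a$ for which $\omega=C(a)$ has $\sigma(\omega)$ exposed, since we can then test each of them against $F$.

Take $\psi_\ell$ from Lemma \ref{le:expose}. The mean of $\psi_\ell\circ\sigma$ over $\mathbb F_q$ is at most $J/(pq)\le\eta/4$ in absolute value. Subtract this mean to obtain $\chi_\ell:\mathbb F_q\to[-1/p,1/p]$. If $\sigma(\omega)$ is exposed, then $\sum_\ell\chi_\ell(\omega_\ell)>\eta N/4$.

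Partition the positions into a constant number of classes, so that the functions $\chi_\ell$ within a class differ by at most $\eta/8$ pointwise. Let $\chi^t$ be one of the functions in class $t$. Let $N_t$ be the size of that class, and let $N_{ts}$ be the number of its positions where $\omega_\ell=s$. Since each $\chi^t$ has mean zero,
\[
\frac{\eta N}8\ <\ \sum_t\sum_s\chi^t(s)\Big(N_{ts}-\frac{N_t}q\Big)\ \le\ \frac{2q}p\sum_t\Big(\max_sN_{ts}-\frac{N_t}q\Big).
\]
Hence $\sum_t\max_sN_{ts}>(1/q+\delta)N$. In other words, $\omega$ agrees in that many positions with some word that is constant on each class. There are only constantly many such words, and we decode all of them.
\end{PROOF}

Lemmas \ref{le:gap}, \ref{le:oracle} and \ref{le:np} together give the converse of Theorem \ref{thm:upper}.

\begin{THM}\label{thm:threshold}
Let $(Z_n)$ be a consistent family of symmetric uncertainty sets, and let $1\le\alpha<\gamma^*$.
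\begin{itemize}
\item[(i)] There is a $d$ such that, for $n$ a multiple of $d$, every black-box algorithm that finds $\alpha$-solutions to separable instances needs $2^{\Omega(n)}$ solves.
\item[(ii)] There is a class of separable instances whose nominal problem is polynomially solvable, and for which finding an $\alpha$-solution is NP-hard.
\end{itemize}
In both parts the alphabet is fixed, costs are nonnegative, and features take values in a fixed finite set. The constants depend on $\alpha$ and on the family.
\end{THM}

Thus $\gamma^*$ is the exact threshold. Every larger factor is reached by polynomially many solves, and no smaller factor is. We now return to binary instances.

\begin{CO}\label{co:dichotomy}
Let $(Z_n)$ be a consistent family whose norms can be evaluated in polynomial time.
\begin{itemize}
\item[(i)] Suppose every $Z_n$ is an intersection of budgets. Then \eqref{eq:weighted} has a polynomial-time approximation scheme on every class of binary instances that admits polynomial-time linear optimization.
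\item[(ii)] Otherwise, there are such a class and an $\epsilon_0>0$ for which approximating \eqref{eq:weighted} within a factor $1+\epsilon_0$ is NP-hard.
\end{itemize}
\end{CO}
\begin{PROOF}
Part (i) follows from Theorem \ref{thm:upper}, since $\log R$ is polynomial in the input size.

For (ii), we have $\gamma^*>1$. With $\alpha=1$, Lemma \ref{le:gap} and \eqref{eq:eta} give a constant relative gap between $B$ and the typical words. So Lemma \ref{le:np} proves the claim, provided we can choose a splitting whose letters have a binary encoding.

Consider distributions $\nu$ on $\R_+$ with finitely many values, all values and probabilities being rational. Define $\rho(\nu)=\|y\|_{Z_n}/n$, for any $y$ with empirical distribution $\nu$. Consistency makes this well defined. Since $\gamma^*>1$, Lemma \ref{le:dual} shows that $\rho$ violates concavity for some mixture with rational weights. Midpoint concavity implies concavity for rational weights, so $\rho$ violates midpoint concavity at some pair $\nu_0,\nu_1$.

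Replace each $\nu_i$ by its mixture with the point mass at $0$, giving the latter a small rational weight $\theta>0$. By Observation \ref{ob:count}, this multiplies values of $\rho$ by factors in $[1-\theta,1]$, so the violation persists. Now divide the segment $[\nu_0,\nu_1]$ into $2r$ equal parts, where $r\ge2/\theta$. The values of $\rho$ at the division points do not form a concave sequence. Hence midpoint concavity fails for two division points $\nu',\nu''$ that are two steps apart. These satisfy
\[
\sum_{v>0}\max\{\nu'(v),\nu''(v)\}\ \le\ 1-\theta+1/r\ \le\ 1-\theta/2 .
\]

It follows that, for a suitable large $d$, there is a vector $a\in\R^d_+$ with at least two zero entries and the following property. Vectors $y^1,y^2$ with distributions $\nu',\nu''$ can be obtained from $a$ by setting entries to zero. They split a vector $y\in\R^d_+$, with equal weights, and $\frac12(\|y^1\|+\|y^2\|)>\|y\|$.

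Encode letter $j\in\{1,2\}$ by the 0/1 vector that selects the positive entries of $y^j$, together with the $j$th zero entry of $a$. Give that last coordinate the cost $D-r_j$, and give all others cost zero. The resulting instance is binary, and any linear objective is separable over its letters.
\end{PROOF}

\subsection{The dependence on $\epsilon$}
Even when $\gamma=1$, the number of solves cannot in general be polynomial in both $n$ and $1/\epsilon$.

\begin{THM}\label{thm:exponent}
Let $\|y\|=\sum_i(\sqrt i-\sqrt{i-1})\,y_{(i)}$. There is an absolute constant $\epsilon_1>0$ such that, for $n^{-1/2}\le\epsilon\le\epsilon_1$, every black-box algorithm that finds $(1+\epsilon)$-solutions needs $n^{\Omega(1/\sqrt\epsilon)}$ solves. This holds for separable instances with $A=\{0,1\}$ and $c=0$.
\end{THM}
\begin{PROOF}
Let $k=\lfloor1/(17\sqrt\epsilon)\rfloor$ and $L=\lfloor(k/4)\ln n\rfloor$. Both are large when $\epsilon_1$ is small. Define even integers by
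\[
b_0=2k,\qquad \Delta_j=2\lfloor b_{j-1}/(2k)\rfloor,\qquad b_j=b_{j-1}+\Delta_j .
\]
Then $b_{j-1}/(2k)\le\Delta_j\le b_{j-1}/k$. In particular $\Delta_j/b_j\ge1/(3k)$, and $b_L\le2ke^{L/k}\le\sqrt n$.

Let $t_{L+1}=0$ and $t_j=t_{j+1}+1/\Delta_j$. For $1\le j\le L$, block $j$ consists of the indices $b_{j-1}^2<i\le b_j^2$. For such $i$, the feature $\phi_i$ equals $t_j$ if $x_i=1$, and $t_{j+1}$ if $x_i=0$. The first $b_0^2$ features are fixed at $t_1$, and those after the last block are fixed at $0$.

Let $u_j$ be the number of ones of $x$ in block $j$. Since $\|y\|=\int_0^\infty|\{i:y_i>t\}|^{1/2}\,dt$,
\[
\Phi(x)=\sum_{j=1}^L\frac{\sqrt{b_{j-1}^2+u_j}}{\Delta_j}.
\]
The $j$th term is $b_{j-1}/\Delta_j\le2k$ when the block is empty, and it is larger by $1$ when the block is full. Suppose the block is half full, and put $m=(b_{j-1}+b_j)/2$. The square root then equals $\sqrt{m^2+\Delta_j^2/4}\ge m+\Delta_j^2/(8b_j)$. So the term exceeds its empty value by at least $1/2+1/(24k)$.

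A Hamming ball of radius $L/4$ contains at most $2^Le^{-L/8}$ words. Choosing words greedily, and keeping the most common weight, gives a set $\cS\subseteq\{0,1\}^L$ of at least $e^{L/8}/(L+1)$ words with equal weight and pairwise distance at least $L/4$. For $s\in\cS$, let $x^s$ equal $s_j$ throughout block $j$, and $0$ outside the blocks. All of these points have the same impact $V\le3kL$. Put
\[
B=\{x\in\{0,1\}^n:\ \Phi(x)>(1+\epsilon)V\}.
\]

For distinct $s,s'\in\cS$, exchange the second half of every block between $x^s$ and $x^{s'}$. This produces points $x',x''$ with $w(x')+w(x'')=w(x^s)+w(x^{s'})$ for every $w$. Both have impact at least
\[
V+\frac L{96k}\ \ge\ \Big(1+\frac1{288k^2}\Big)V\ >\ (1+\epsilon)V,
\]
so both lie in $B$. Therefore no $w$ exposes both $x^s$ and $x^{s'}$.

Take $s$ uniformly from $\cS$. The only $(1+\epsilon)$-solution in $B\cup\{x^s\}$ is $x^s$. Observation \ref{ob:hide} gives $Q\ge\frac23|\cS|-1=n^{\Omega(1/\sqrt\epsilon)}$.
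\end{PROOF}

\subsection{The worst uncertainty set}
\begin{THM}\label{thm:worst}
Write $\Lambda=\ln n/\ln\ln n$.
\begin{itemize}
\item[(i)] Every symmetric uncertainty set $Z\subseteq\R^n_+$ has $\gamma(Z)\le(1+o(1))\Lambda$.
\item[(ii)] For each fixed $\delta\in(0,1)$ and all large $n$, there is such a set with $\gamma(Z)\ge(1-\delta)\Lambda$ for which every black-box algorithm needs at least $\exp(n^{\delta/3})$ solves to find a $(1-\delta)\Lambda$-solution. This holds for binary instances with $c=0$.
\end{itemize}
\end{THM}
\begin{PROOF}
(i) Fix $y\ne0$, sorted in decreasing order, and an integer $\beta\ge2$. Write $T_K=T_K(y)$, with $T_K=T_n$ for $K>n$. Define
\[
f(t)=\max_{1\le K\le n}\frac{(t-\beta T_K/K)^+}{T_K}.
\]
For every $y'$ and every $K\le n$,
\[
T_K(y')\ \le\ \beta T_K+\sum_i(y'_i-\beta T_K/K)^+\ \le\ \Big(\beta+\sum_if(y'_i)\Big)T_K .
\]
By majorization, $\|y'\|\le(\beta+\sum_if(y'_i))\|y\|$. So $(\beta/n+f)\|y\|$ is a separable bound.

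Since $T_K\ge\min\{K,i\}\,y_i$, the inequality $y_i>\beta T_K/K$ forces $K>\beta i$. Thus $f(y_i)=0$ if $\beta i\ge n$, and $f(y_i)\le y_i/T_{\beta i}$ in any case. For each integer $j\ge0$, the indices $\beta^j\le i<\beta^{j+1}$ therefore contribute at most $1$ to $\sum_if(y_i)$. They contribute nothing unless $\beta^{j+1}<n$. Lemma \ref{le:dual} now gives
\[
\gamma(Z)\le\beta+\frac{\ln n}{\ln\beta}.
\]
Take $\beta=\lceil\ln n/(\ln\ln n)^2\rceil$.

(ii) Let $\omega\ge2$ be a large integer constant, and let $L=\lfloor(1-\delta/2)\Lambda\rfloor$. For $1\le j\le L$ put
\[
K_j=L(\omega^2L)^{j-1},\qquad v_j=(\omega L)^{-j}.
\]
For large $n$, the number $d=\sum_jK_j$ satisfies $d\le(\omega^2L)^L\le(\ln n)^L\le n^{1-\delta/2}$. On $\R^{md}_+$ use the norm $\max_jT_{mK_j}(\cdot)/(K_jv_j)$. This is a consistent family.

Let $y^j\in\R^d_+$ have $K_j$ entries equal to $v_j$ and all others zero, with disjoint supports for different $j$. Then $\|y^j\|\ge1$. With weights $1/L$, these vectors split a vector $y$ that has $K_j/L$ entries equal to $v_j$ for each $j$. The products $K_jv_j$ grow by the factor $\omega$, so
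\[
T_{K_j}(y)\ \le\ \frac1L\sum_{i\le j}K_iv_i+\frac{K_jv_j}{\omega L}\ \le\ \Big(1+\frac3\omega\Big)\frac{K_jv_j}L .
\]
Hence $\|y\|\le(1+3/\omega)/L$.

Apply Section \ref{sec:construction} with $\alpha=(1-\delta)\Lambda$, $r_j=D=1$ and $N=\lfloor n/d\rfloor$. All costs are zero, and \eqref{eq:eta} holds when $\omega$ is large and $\eta$ is small in terms of $\delta$. Encoding letter $j$ by the support of $y^j$ makes the instance binary. Pad it with zero features to dimension $n$, keeping the formula for the norm.

The replicated splitting shows that $\gamma(Z)\ge L/(1+3/\omega)\ge\alpha$. Lemma \ref{le:oracle}, with $J=L$, $p=1/L$ and $N\ge\lfloor n^{\delta/2}\rfloor$, gives the bound on the number of solves.
\end{PROOF}

\end{document}
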